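# Identifiability and non-asymptotic recovery of cluster-specific block structures in nonparametric mixtures of experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-diagonal mixtures of experts are fitted in order to find clusters of individuals and, in each cluster, a partition of the variables into independent blocks. The available oracle inequalities control only the fitted density and require more observations than variables, while Kruskal-type identifiability theorems require one partition shared by all clusters. We consider mixtures in which every component has its own unknown partition, with blocks of size at most $b$ and arbitrary block laws. Put $w_b=b+2\lfloor b/2\rfloor$. We prove that the number of components, their weights, their partitions and their laws are identifiable whenever any $s\ge2$ components differ on more than $2w_b(s-1)$ variables. This threshold is sharp for every $b$ and every number of components. We also prove that $(3b)^4$ variables with linearly independent marginals suffice, however many components there are. Finally, we give stability bounds that do not depend on the number $D$ of variables. They yield a selection rule that recovers the number of clusters and all the partitions from $O(\ln D)$ observations, which is the optimal order.

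## 1 Introduction

Mixture of experts (MoE) models (Jacobs et al., 1991) describe regression data from a heterogeneous population. For high-dimensional predictors, Devijver et al. (2017) combined inverse regression with Gaussian experts whose covariance matrices are block-diagonal, with a different block structure in each cluster. Nguyen et al. (2021) extended this to the block-diagonal localized mixture of polynomial experts (BLoMPE) model and proved an oracle inequality for penalized maximum likelihood. The motivating application is transcriptomics, where the blocks are read as modules of interacting genes specific to a group of patients.

The oracle inequality does not justify this reading. It concerns the mixture density, not the individual clusters or their partitions. With $K$ clusters, $D$ variables and $n$ observations, its remainder is at least of order $KD\ln n/n$. There is also a more basic question. Gaussian mixtures are identifiable because of their parametric form, which is seldom believed exactly. Do the data determine the clusters and their partitions without it?

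The answer is not always yes. Let $v_1<v_2<v_3<v_4$ range over four disjoint bounded intervals. Ptolemy's identity reads

$$(v_3-v_1)(v_4-v_2)=(v_2-v_1)(v_4-v_3)+(v_4-v_1)(v_3-v_2).\tag{1.1}$$

After normalization, it says that one population with blocks $13|24$ has exactly the same law as a mixture of two populations with blocks $12|34$ and $14|23$.

When all components share one partition, there is a mature theory. Hall and Zhou (2003) treated two components. Allman et al. (2009) used the theorem of Kruskal (1977) to show that three variables, or three groups of variables, with linearly independent marginals suffice. Without linear independence the threshold is $2K-1$ variables (Tahmasebi et al., 2018; Vandermeulen and Scott, 2019). The splitting theorem of Lovitz and Petrov (2023) covers both situations. Quantitative versions are due to Bhaskara et al. (2014), Gordon et al. (2024) and Lyu and Yang (2025), among others.

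These theorems need groups of variables that are independent in every component. Already for two clusters with blocks of size two, the blocks may link all $D$ variables into one cycle. Discarding variables can restore independence, but it also discards the differences between the partitions. Earlier work with cluster-specific structure accordingly makes further assumptions. Marbac et al. (2015) obtain generic identifiability for categorical data under constraints that allow a reduction to Allman et al. (2009). Anandkumar et al. (2012) require rank conditions and small separators in the union of the component graphs. Kanamori et al. (2026) observe several mixtures of the same components.

Our main contribution is a sharp identifiability threshold for unknown, cluster-specific partitions (Theorem 3.1). The extremal examples are built from (1.1). We also extend the linear independence theorem of Allman et al. (2009) to this setting (Theorem 3.2). We then prove dimension-free stability (Theorem 3.4) and finite-sample recovery (Theorem 3.5). In particular, the clusters and partitions of a separated BLoMPE model can be recovered when $D$ is exponentially large in $n$.

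Section 2 introduces the models, losses and selection rule. Section 3 states the results and Section 4 proves them, starting from a general theorem on polynomial identities. The lemmas are proved in Appendix A.

## 2 Notation and framework

Let $[D]=\{1,\dots,D\}$, and let $X=(X_j)_{j\in[D]}$ take values in a product of arbitrary measurable spaces. For a law $P$ of $X$ and $G\subset[D]$, we write $P_G$ for the marginal on $G$.

### 2.1 Block-independent mixtures

The sets $G$ with $P=P_G\otimes P_{G^c}$ are closed under complement and intersection. The minimal nonempty ones, called the *blocks* of $P$, therefore partition $[D]$, and $P$ is the product of its block marginals. We denote by $B_P(j)$ the block containing $j$, and by $\mathcal P_b$ the set of laws whose blocks have at most $b$ elements.

Let $\Theta_{K,b}$ be the set of $\theta=(\pi_k,P_k)_{k\in[K]}$ with $\pi_k>0$, $\sum_k\pi_k=1$ and $P_k\in\mathcal P_b$. Put $P_\theta=\sum_k\pi_kP_k$. We call $\theta$ *identifiable* if every $\theta'\in\Theta_{K',b}$ with $K'\le K$ and $P_{\theta'}=P_\theta$ satisfies $K'=K$ and equals $\theta$ up to relabelling. The partitions of $\theta'$ are arbitrary. The restriction $K'\le K$ is unavoidable, since a component can always be split in two.

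For a family of laws, let $\Delta(\cdot)$ be the set of variables on which they *differ*. These are the $j$ for which the block containing $j$, or the law of that block, is not the same throughout the family. We write $\Delta_I=\Delta(P_k:k\in I)$ and

$$w_b=\begin{cases}2b,& b\text{ even},\\ 2b-1,& b\text{ odd}.\end{cases}$$

**Assumption (D).** For every $I\subset[K]$ with $|I|\ge2$, we have $|\Delta_I|>2w_b(|I|-1)$.

### 2.2 Mixtures of experts

In inverse regression one observes $(X,Y)$ with $Y\in\mathbb R^L$. The law of $X$ given $Y=y$ is $P_{\theta(y)}$, where

$$\theta(y)=\big(g_k(y),P_k(\cdot\mid y)\big)_{k\in[K]}\in\Theta_{K,b}.\tag{2.1}$$

We impose no parametric form on the gates $g_k$ or on the experts $P_k(\cdot\mid y)$. The BLoMPE model is the case of Gaussian gates and experts $\mathcal N(\upsilon_k(y),\Sigma_k)$, with $\upsilon_k$ polynomial and $\Sigma_k$ block-diagonal up to a permutation. Our identifiability results apply to (2.1) at each $y$.

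### 2.3 Losses and separation

For the quantitative results, $X$ takes values in $\mathbb R^D$. No density is assumed. For a finite signed measure $\mu$, let $\|\mu\|_m$ be the supremum of $|\mu(O)|$ over the lower orthants $O=\{x:x_j\le t_j\text{ for all }j\in U\}$ with $|U|\le m$.

The loss between $\theta$ and $\theta'=(\pi'_l,Q_l)_{l\in[K']}$ is $\ell(\theta,\theta')=1$ if $K'\ne K$. Otherwise it is

$$\ell(\theta,\theta')=\min_{\tau}\max_{k\in[K]}\Big(|\pi_k-\pi'_{\tau(k)}|\vee\|P_k-Q_{\tau(k)}\|_b\Big),$$

where $\tau$ ranges over the permutations of $[K]$. Thus $\ell$ controls every weight and the distribution function of every block.

Let $\mathcal C_0$ be the convex hull of the constants $0$ and $1$ and the indicators of the half-lines $(-\infty,t]$. Let $\mathcal C=\{(1+\chi)/2:\chi\in\mathcal C_0\}$. For bounded functions $\phi=(\phi_j)_{j\in[D]}$, write $\mu(\phi)=\int\prod_j\phi_j(x_j)\,d\mu$. Let $\phi^J$ be obtained by replacing $\phi_j$ with $1$ for all $j\in J$. For $\phi\in\mathcal C^D$, define

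$$r_j^P(\phi)=\frac{P(\phi)}{P(\phi^{\{j\}})}\in[\tfrac12,1],\qquad \sigma_j(P,Q)=\sup_{\phi\in\mathcal C^D}\big|r_j^P(\phi)-r_j^Q(\phi)\big|.$$

The ratio $r_j^P(\phi)$ is the mean of $\phi_j(X_j)$ after the other variables have been reweighted. It depends only on the $\phi_i$ with $i\in B_P(j)$. Each $\sigma_j$ is a pseudometric.

**Lemma 2.1.** (a) For all $G\subset[D]$, we have $\|P_G-Q_G\|_{|G|}\le3^{|G|}\sum_{j\in G}\sigma_j(P,Q)$.

(b) We have $\sigma_j(P,Q)>0$ if and only if $j\in\Delta(P,Q)$.

Fix $\pi_0,\delta\in(0,1]$, and let $\Delta_I^\delta=\{j:\max_{k,l\in I}\sigma_j(P_k,P_l)\ge\delta\}$.

**Assumption (D$_\delta$).** All $\pi_k\ge\pi_0$, and $|\Delta^\delta_I|>2w_b(|I|-1)$ whenever $|I|\ge2$.

**Assumption (S$_\delta$).** All $\pi_k\ge\pi_0$, and $|\Delta^\delta_{\{k,l\}}|>12b(K-1)$ whenever $k\ne l$.

By Lemma 2.1(b), (D) holds exactly when (D$_\delta$) holds for some $\pi_0$ and $\delta$. Assumption (S$_\delta$) implies (D$_\delta$). None of these assumptions requires the univariate marginals of the components to differ.

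### 2.4 Selection rule

Let $\mathbb P_n$ be the empirical law of $X_1,\dots,X_n$. Given an integer $m$ and a tolerance $\lambda>0$, call $\theta'\in\bigcup_{K'}\Theta_{K',b}$ *feasible* if $\|\mathbb P_n-P_{\theta'}\|_m\le\lambda$. Feasible points exist because $\mathbb P_n$ is a mixture of Dirac masses.

Among the feasible points with the fewest components, let $\widehat\theta$ be any one with the largest total number of blocks. We say that $\widehat\theta$ *recovers the structure* of $\theta$ if it has $K$ components and, under a labelling that attains $\ell(\theta,\widehat\theta)$, each $\widehat P_k$ has the same blocks as $P_k$.

## 3 Main results on identifiability and recovery

**Theorem 3.1 (Sharp threshold).**

(a) Every $\theta\in\Theta_{K,b}$ satisfying (D) is identifiable.

(b) For every $b\ge1$ and $K\ge2$, there is a non-identifiable $\theta\in\Theta_{K,b}$ with positive densities on $[0,1]^D$, where $D=2w_b(K-1)$. It satisfies the inequality in (D) for every $I\ne[K]$, and $|\Delta_{[K]}|=2w_b(K-1)$.

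**Theorem 3.2 (Any number of components).** Let $\theta\in\Theta_{K,b}$. Suppose that, for at least $(3b)^4$ variables $j$, the marginal laws of $X_j$ under $P_1,\dots,P_K$ are linearly independent. Then $\theta$ is identifiable.

**Remark 3.3.** Theorem 3.1(b) shows that identifiability can fail when a single inequality in (D) is missed by a single variable. For $b=1$, (D) reads $|\Delta_I|\ge2|I|-1$, and part (a) follows from Lovitz and Petrov (2023). For general $b$, it suffices that any two components differ on more than $4b(K-1)$ variables. This covers clusters that differ only through their dependence structures.

Both the hypothesis and the conclusion of the next result involve only low-dimensional marginals. This is why $D$ does not enter.

**Theorem 3.4 (Dimension-free stability).** Let $\theta\in\Theta_{K,b}$ and $\theta'\in\Theta_{K',b}$ with $K'\le K$.

(a) If $\theta$ satisfies (S$_\delta$), then

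$$\ell(\theta,\theta')\le M\,\|P_\theta-P_{\theta'}\|_{4Kb},\qquad M=\frac{(13K)^{16Kb}}{\pi_0\,\delta^{3(K-1)}}.$$

(b) For every $\eta>0$ there is $\epsilon>0$, depending only on $(K,b,\pi_0,\delta,\eta)$, with the following property. If $\theta$ satisfies (D$_\delta$) and $\|P_\theta-P_{\theta'}\|_{5K^3b^2}\le\epsilon$, then $\ell(\theta,\theta')\le\eta$.

A block can be detected only if its variables are sufficiently dependent. Define

$$\gamma(\theta)=\min\big\|P_{k,G}-P_{k,A}\otimes P_{k,G\setminus A}\big\|_b>0,$$

where the minimum runs over $k\in[K]$, the blocks $G$ of $P_k$, and the nonempty proper subsets $A$ of $G$. Set $\gamma(\theta)=1$ if all blocks are singletons.

**Theorem 3.5 (Finite-sample recovery).** Let $X_1,\dots,X_n$ be independent, and let $\bar P$ be the average of their laws. For $\xi>0$ put

$$\epsilon_n=C_0\sqrt{\frac{m\ln(eD)+\xi}{n}},$$

where $C_0$ is a suitable absolute constant. With probability at least $1-e^{-\xi}$, the following holds for all $K$ and all $\theta\in\Theta_{K,b}$ with $\|\bar P-P_\theta\|_m+\epsilon_n\le\lambda$.

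(a) If (S$_\delta$) holds and $m\ge4Kb$, then $\ell(\theta,\widehat\theta)\le2M\lambda$. If also $6M\lambda<\gamma(\theta)$, then $\widehat\theta$ recovers the structure of $\theta$.

(b) If (D$_\delta$) holds, $m\ge5K^3b^2$ and $\gamma(\theta)\ge\gamma>0$, then $\widehat\theta$ recovers the structure of $\theta$ whenever $\lambda\le\lambda_0$. Here $\lambda_0>0$ depends only on $(K,b,\pi_0,\delta,\gamma)$.

In a well-specified model one takes $\lambda=\epsilon_n$, which requires only upper bounds on the block size and on $K$. Part (b) then gives recovery from $O(\ln D)$ observations down to the threshold of Theorem 3.1. The term $\|\bar P-P_\theta\|_m$ allows for misspecification, and hence for regression.

**Corollary 3.6 (Mixtures of experts).** Let $(X_i,Y_i)_{i\in[n]}$ be i.i.d. from (2.1), and fix $m\ge5K^3b^2$. Suppose that $\theta(y_0)$ satisfies (D$_\delta$) and $\gamma(\theta(y_0))\ge\gamma>0$. Suppose also that, for some $H,\beta,c>0$, all $y$ and all $h\in(0,1]$,

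$$\|P_{\theta(y)}-P_{\theta(y_0)}\|_m\le H|y-y_0|^\beta,\qquad \Pr(|Y-y_0|\le h)\ge ch^L .$$

Apply the selection rule to the $n_h$ observations with $|Y_i-y_0|\le h$, taking $\lambda=Hh^\beta+\epsilon_{n_h}$. There are constants $h_0,C>0$, independent of $D$, $n$ and $\xi$, such that each of the following holds with probability at least $1-2e^{-\xi}$.

(a) If $h=h_0$ and $n\ge C(\ln(eD)+\xi)$, then $\widehat\theta$ recovers the structure of $\theta(y_0)$.

(b) If $\theta(y_0)$ satisfies (S$_\delta$) and $h=1\wedge\big((\ln(eD)+\xi)/n\big)^{1/(2\beta+L)}$, then $\ell(\theta(y_0),\widehat\theta)\le Ch^\beta$.

**Remark 3.7.** Under the boundedness assumptions of Nguyen et al. (2021), the gates and the coordinates of the expert means are uniformly Lipschitz, and the eigenvalues of $\Sigma_k$ are bounded below. The BLoMPE model therefore satisfies the continuity condition with $\beta=1$ and $H$ independent of $D$. Its partitions do not depend on $y$, so separation at one point $y_0$ suffices to recover them.

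Two Gaussian variables with correlation $r$ both lie below their means with probability $\frac14+\frac{\arcsin r}{2\pi}$. Hence $\gamma(\theta)\ge r/7$ if every block is connected by correlations of modulus at least $r$.

The rate $\sqrt{\ln D/n}$ and the sample size $\gamma^{-2}\ln D$ given by Theorem 3.5(a) are optimal, even for Gaussian components.

**Proposition 3.8.** Let $b\ge2$, $D\ge24Kb$ and $r=\frac12(1\wedge\sqrt{\ln D/n})$. There are $D$ Gaussian mixtures in $\Theta_{K,b}$ that satisfy (S$_{1/10}$) with $\pi_0=1/K$ and have $\gamma(\theta)\ge r/7$. Their partitions are different and their mutual losses are at least $r/7$. Every test between them based on $n$ i.i.d. observations has maximal error probability at least $1/2$.

**Remark 3.9.** We do not know whether the linear bound of Theorem 3.4(a) holds under (D$_\delta$) alone, and we do not claim that the exponent $4$ in Theorem 3.2 is optimal. The guarantees are statistical. The cost of computing $\widehat\theta$ is not addressed.

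## 4 Proofs of the main results

**Sketch of the proof.** After discretization, two representations of one law give a vanishing sum of multilinear polynomials, whose irreducible factors are the block laws. Section 4.1 bounds the number of variables on which the terms of such a sum can differ. The argument restricts the sum to the zero set of a largest factor, finds a shorter identity there, and merges the terms of that identity. Sections 4.2 and 4.3 deduce identifiability. For stability, Section 4.4 builds test functions of few variables that annihilate all components but one. Section 4.5 gives the statistical consequences.

### 4.1 A general theorem on vanishing sums

Let $\mathbb F$ be a field. For each $j$ in a finite set, let $z_j$ be a finite tuple of indeterminates. A *form* is a nonzero polynomial that is homogeneous of degree one in each $z_j$.

Since degrees add, the irreducible factors of a form $T$ are forms in disjoint sets of tuples. We call the corresponding index sets the *blocks* of $T$, and their largest size its *width*. We write $T[j]$ for the irreducible factor involving $z_j$, and $\sim$ for proportionality. For a family of forms, $\Delta(\cdot)$ is the set of $j$ at which the factors $T[j]$ are not all proportional.

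A *minimal identity* is a nonempty family of forms that sums to zero and has no nonempty proper subfamily summing to zero. Every vanishing sum can be partitioned into minimal identities.

**Theorem 4.1.** If $T_1,\dots,T_N$ is a minimal identity of forms of width at most $b$, over any field, then

$$|\Delta(T_1,\dots,T_N)|\le w_b(N-2).$$

The case $b=1$ is due to Lovitz and Petrov (2023). For general $b$, such identities were studied in polynomial identity testing by Saraf and Volkovich (2018), who also argue by substitution and induction. Their sparsity bound leads to an estimate of order $bN^2$.

We use Gauss's lemma as follows. Let $Z$ be a set of indeterminates. An irreducible polynomial that involves an indeterminate outside $Z$ remains irreducible over $\mathbb F(Z)$. Two such polynomials are proportional over $\mathbb F(Z)$ only if they are proportional over $\mathbb F$.

In particular, we may *freeze* a set $S$ of indices by regarding all forms as forms over $\mathbb F(z_S)$. This removes $S$ from every block and from $\Delta$. A minimal identity remains minimal, since the polynomials are unchanged.

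**Lemma 4.2 (Restriction).** Let $T_1,\dots,T_N$ be forms of width at most $b$, not all proportional. Among the irreducible polynomials that divide some but not all of them, let $f$ be one whose block $G$ is largest. Let $\mathbb E$ be the fraction field of $\mathbb F[z_G]/(f)$, and let $\bar T_a$ be the image of $T_a$ in $\mathbb E[z_j:j\notin G]$. Let $A$ be a nonempty set of indices $a$ with $f\nmid T_a$. Then the $\bar T_a$, $a\in A$, are forms over $\mathbb E$ of width at most $b$, and

$$|\Delta(T_a:a\in A)|\le|\Delta(\bar T_a:a\in A)|+w_b .$$

*Proof of Theorem 4.1.* We use induction on $N$, over all fields at once. Write $\Delta=\Delta(T_1,\dots,T_N)$. If all terms are proportional, as they are when $N=2$, then $\Delta=\emptyset$.

Otherwise take $f$ as in Lemma 4.2. The $\bar T_a$ sum to zero, and some but not all of them vanish. So there is a set $A$ with $2\le|A|\le N-1$ such that $(\bar T_a)_{a\in A}$ is a minimal identity over $\mathbb E$. Let $S=\Delta(T_a:a\in A)$. The induction hypothesis and Lemma 4.2 give

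$$|S|\le w_b(|A|-2)+w_b=w_b(|A|-1).$$

Now return to the original identity and freeze $S$. The $T_a$ with $a\in A$ become proportional. Their sum is nonzero by minimality, so it is proportional to each of them. Replacing them by their sum gives a minimal identity of width at most $b$, whose terms differ exactly on $\Delta\setminus S$. It has $N-|A|+1<N$ terms, so

$$|\Delta\setminus S|\le w_b(N-|A|-1).$$

Adding the two bounds completes the induction. ∎

### 4.2 Proof of Theorem 3.1

Given a finite measurable partition of the range of each $X_j$, associate with a signed measure $\mu$ the polynomial

$$T_\mu=\sum_{C_1,\dots,C_D}\mu(C_1\times\dots\times C_D)\,z_{1,C_1}\cdots z_{D,C_D},$$

where $C_j$ runs over the cells of the $j$th partition.

**Lemma 4.3 (Discretization).** Given finitely many laws and finitely many nonzero signed measures, the partitions can be chosen so that:

1. $T_\mu\ne0$ for each of the signed measures;
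2. each of the laws $P$ has the same blocks as $T_P$, and each subfamily of the laws has the same set $\Delta$ as its forms;
3. univariate marginals of the laws that are linearly independent remain so after discretization.

For real variables, the cells can be taken to be intervals that are open on the left and closed on the right.

*Part (a).* Suppose that $P_\theta=P_{\theta'}$ with $K'\le K$. Partition the $K+K'$ measures $\pi_kP_k$ and $-\pi'_lQ_l$ into minimal subfamilies summing to zero. Apply Lemma 4.3 to all the components and all the nonzero subsums. Each part then becomes a minimal identity of width at most $b$.

Consider a part with $p$ terms from $\theta$ and $q$ terms from $\theta'$. Total mass forces $p,q\ge1$. If $p\ge2$, then (D) and Theorem 4.1 give

$$2w_b(p-1)<w_b(p+q-2).$$

Hence

$$p\ge2\ \Longrightarrow\ q>p.\tag{4.1}$$

So $q\ge p$ in every part, with equality only if $p=q=1$. Since $K'\le K$, equality holds in every part. Each part thus reads $\pi_kP_k=\pi'_lQ_l$, which proves identifiability. This last counting step follows Lovitz and Petrov (2023).

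*Part (b).* Divide $w_b$ variables in $[0,1]$ into four sets, with $|E_1|=\lceil b/2\rceil$ and $|E_2|=|E_3|=|E_4|=\lfloor b/2\rfloor$. Put $v_i=2i+b^{-1}\sum_{j\in E_i}x_j$. Write (1.1) as $u_0=u_1+u_2$, an identity between positive functions.

A positive affine function with nonzero coefficients does not factor, because the mixed derivatives of its logarithm are nonzero. For $b\ge2$, the blocks of $u_0,u_1,u_2$ are therefore given by the three pairings of $E_1,\dots,E_4$, and have size at most $b$. For $b=1$, the $u_i$ are pairwise non-proportional functions of one variable. In both cases, any two of the normalized $u_i$ differ on all $w_b$ variables.

Take $2K-2$ disjoint groups of $w_b$ variables, and index the components by $k\in\{0,\dots,K-1\}$. On the groups $g=1,\dots,K-2$, let $F_k$ be the product whose $g$th factor is $u_0$, $u_2$ or $u_1$ according as $k<g$, $k=g$ or $k>g$. Telescoping gives $F_0=\sum_{k\ge1}F_k$.

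Number the other $K$ groups from $0$ to $K-1$. On them, let $U_k^i$ be the product with factor $u_i$ on group $k$ and $u_1$ elsewhere. Since $U_k^0-U_k^2=u_1^{\otimes K}$ for every $k$,

$$F_0U_0^2+\sum_{k\ge1}F_kU_k^0=F_0U_0^0+\sum_{k\ge1}F_kU_k^2 .$$

After normalization, the two sides are elements of $\Theta_{K,b}$ with no component in common. Let $\theta$ be the left side.

Let $|I|\ge2$. The components in $I$ differ on $|I|$ of the last $K$ groups. They also differ on the groups $g\in[K-2]$ with $\min I\le g\le\max I$. There are at least $|I|-1$ such $g$ when $|I|<K$, and $K-2$ when $|I|=K$. Thus $|\Delta_I|\ge w_b(2|I|-1)$ in the first case, and $|\Delta_I|=2w_b(K-1)$ in the second. ∎

### 4.3 Proof of Theorem 3.2

We use the following consequence of Lovitz and Petrov (2023, Corollary 10). Consider a minimal identity of $N$ forms of width one in at least two tuples, over any field. If $d_j$ is the dimension of the span of their factors at $j$, then

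$$\sum_j(d_j-1)\le N-2.\tag{4.2}$$

Discretize as in Section 4.2. It suffices to prove (4.1), so suppose that some part has $p\ge2$ and $q\le p$. Let $J$ be the set of variables with linearly independent marginals. For $j\in J$, the $p$ terms from $\theta$ are linearly independent as linear forms in $z_j$ over the field generated by the other tuples. Indeed, some maximal minor is nonzero when all the other indeterminates equal $1$.

**Step 1: Choosing the variables.** For $S\subset J$ with $|S|=3b+1$, call a term *clean* if the elements of $S$ lie in distinct blocks of it. For each term, a uniformly random pair in $J$ lies in one block with probability at most $(b-1)/(|J|-1)$. By averaging, we can choose $S$ so that the number $\nu$ of unclean terms satisfies

$$\nu\le p\,\frac{3b(3b+1)(b-1)}{|J|-1}.\tag{4.3}$$

Freeze the complement of $S$. The clean terms now have width one. Add to each clean term from $\theta$ all the clean terms from $\theta'$ proportional to it. These sums are nonzero, by minimality and because $p\ge2$. Call them terms of the *first kind*. There are at least $p-\nu$ of them, and their factors at each $j\in S$ are linearly independent. The remaining $q_0\le p$ clean terms from $\theta'$ are of the *second kind*.

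**Step 2: Removing the unclean terms.** Fix a triple $\tau\subset S$. Since $|S|>3b$, each unclean term has a block disjoint from $\tau$. Choose one such block for each of them.

We assign values to the $z_j$, $j\in S\setminus\tau$, in increasing order of $j$. When $j$ is reached, the factor on each chosen block with largest element $j$ has become linear in $z_j$, possibly zero. Let $V_j$ be the span of these linear forms, so that $\sum_j\dim V_j\le\nu$. The field is infinite. We can therefore give $z_j$ a value that annihilates $V_j$ but no factor of a clean term lying outside $V_j$.

All unclean terms then vanish. By linear independence, at most $\nu$ terms of the first kind vanish. We are left with a vanishing sum of width one in three tuples, containing $p_1\ge p-2\nu$ terms of the first kind.

**Step 3: Counting pairs.** Partition this sum into minimal identities. If one of them has $p'$ terms of the first kind and $q'$ of the second, then (4.2) gives $q'\ge2p'-1$. Hence $q'\ge3p'/2$ unless $p'=q'=1$. In the latter case we say that the two terms are *paired* on $\tau$, and their factors at each $j\in\tau$ are proportional.

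If there are $u$ pairs, then $q_0\ge u+\frac32(p_1-u)$. It follows that

$$q_0\ge p_1\ge p-2\nu,\qquad q_0-u\le3(q_0-p_1)\le6\nu .$$

Cover $S$ by $t=\lceil3b/2\rceil$ triples with a common element $j_0$. Suppose a term of the second kind were paired on all of them. Its partner would always be the same, being determined by the factor at $j_0$. The two terms would then be proportional, which Step 1 excludes. Therefore $q_0\le6t\nu$, and

$$p\le(6t+2)\nu\le(9b+5)\nu.$$

Together with (4.3), this gives

$$|J|-1\le3b(b-1)(3b+1)(9b+5)<81b^4-1,$$

a contradiction. ∎

### 4.4 Proof of Theorem 3.4

The case $K=1$ is immediate, so let $K\ge2$.

**Lemma 4.4 (Isolation).** Let $P,R_1,\dots,R_q\in\mathcal P_b$. Suppose that, for each $i\in[q]$, we have $\sigma_j(P,R_i)\ge s_i\ge0$ for more than $3b(i-1)$ indices $j$. Then, for all real $c_1,\dots,c_q$,

$$\Big\|P-\sum_{i=1}^qc_iR_i\Big\|_{2bq}\ge(20q^2)^{-2bq}\prod_{i=1}^qs_i .$$

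*Part (a).* Put

$$\epsilon=\|P_\theta-P_{\theta'}\|_{4Kb},\qquad\kappa=(80K^2)^{-4Kb},\qquad\eta=\frac{\epsilon}{\pi_0\kappa(\delta/2)^{2K-2}}.$$

The constant in Lemma 4.4 is at least $\kappa$ when $q\le2K$. We show that

$$\ell(\theta,\theta')\le6^{2Kb}\kappa^{-1}\delta^{-(K-1)}\eta.\tag{4.4}$$

This suffices, because $6^{2Kb}4^{K-1}\kappa^{-2}\le(160K^2)^{8Kb}\le(13K)^{16Kb}$. If $\eta\ge\delta/2$, the right side of (4.4) exceeds $1$. We therefore assume $\eta<\delta/2$.

For each $k$, the measure $(P_\theta-P_{\theta'})/\pi_k$ has norm at most $\epsilon/\pi_0$. It equals $P_k$ minus a linear combination of the other $K+K'-1\le2K-1$ laws.

**Step 1: Matching.** Call a law $Q$ *near* $P_k$ if $\sigma_j(P_k,Q)\ge\delta/2$ for at most $6b(K-1)$ indices $j$. By (S$_\delta$) and the triangle inequality, a law is near at most one $P_k$. In particular, $P_l$ is not near $P_k$ for $l\ne k$.

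If no $Q_l$ were near $P_k$, Lemma 4.4 would give $\epsilon/\pi_0\ge\kappa(\delta/2)^{2K-1}$, that is, $\eta\ge\delta/2$. So each $P_k$ has a near $Q_l$, and these are distinct. Hence $K'=K$. After relabelling, $Q_l$ is near $P_k$ exactly when $l=k$.

**Step 2: Components.** Fix $k$ and $j$. Apply Lemma 4.4 with $P=P_k$, $R_1=Q_k$ and $s_1=\sigma_j(P_k,Q_k)$, followed by the other $2K-2$ laws with $s_i=\delta/2$. This gives $\sigma_j(P_k,Q_k)\le\eta$. By Lemma 2.1(a),

$$\|P_k-Q_k\|_{2Kb}\le2Kb\,3^{2Kb}\eta .$$

**Step 3: Weights.** We have

$$\sum_k(\pi_k-\pi_k')P_k=P_\theta-P_{\theta'}+\sum_k\pi'_k(Q_k-P_k).$$

Apply Lemma 4.4 to the left side, with $q=K-1$ and $s_i=\delta$. Since $\epsilon\le\eta$,

$$|\pi_k-\pi'_k|\,\kappa\,\delta^{K-1}\le\epsilon+2Kb\,3^{2Kb}\eta\le6^{2Kb}\eta.$$

Steps 2 and 3 prove (4.4).

*Part (b).* Put $m=5K^3b^2$. If the claim fails, there is a sequence of pairs $(\theta,\theta')$, possibly in varying dimensions, with $\|P_\theta-P_{\theta'}\|_m\to0$ and $\ell(\theta,\theta')>\eta$, where each $\theta$ satisfies (D$_\delta$). We transfer this sequence to a fixed finite space.

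For each pair $k<l$, retain $|\Delta^\delta_{\{k,l\}}|\wedge4Kb$ elements of $\Delta^\delta_{\{k,l\}}$. For every $I$ with $|I|\ge2$, the pairs in $I$ together still retain more than $2w_b(|I|-1)$ variables.

For each retained $(k,l,j)$, choose a test $\phi\in\mathcal C^D$ that equals $1$ outside $B_{P_k}(j)\cup B_{P_l}(j)$ and satisfies $|r_j^{P_k}(\phi)-r_j^{P_l}(\phi)|\ge\delta/2$. For each $(k,l)\in[K]\times[K']$, take as a further test the indicator of an orthant $O$ in at most $b$ variables with $|P_k(O)-Q_l(O)|\ge\frac12\|P_k-Q_l\|_b$.

This gives tests $\phi^{(1)},\dots,\phi^{(N)}\in\mathcal C_0^D$ with $N\le2K^3b+K^2$. The blocks and orthants involved cover a set $W$ of at most $m$ variables. After relabelling the variables and passing to a subsequence, we may assume that $K'$, $N$, $W$ and the indices attached to each test are constant.

Replace $X$ by $Z=(Z_j)_{j\in W}$ with $Z_j\in\{0,1\}^N$. Given $X$, the entries $Z_{j,a}$ are independent Bernoulli variables with means $\phi_j^{(a)}(X_j)$. The induced map $P\mapsto\widetilde P$ on laws is linear and preserves $\mathcal P_b$. Since $\mathcal C_0$ is closed under products, the point masses of $\widetilde P_\theta$ and $\widetilde P_{\theta'}$ differ by at most $2^{Nm}\|P_\theta-P_{\theta'}\|_m$, which tends to zero.

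On a finite space, $\mathcal P_b$ is compact. Along a further subsequence, all the weights and all the $\widetilde P_k$ and $\widetilde Q_l$ converge, and the two limiting mixtures have the same law. Moreover, for a test $a$ attached to $(k,l,j)$,

$$r_j^{P_k}(\phi^{(a)})=\widetilde P_k\big(Z_{j,a}=1\mid Z_{i,a}=1\text{ for all }i\in W\setminus\{j\}\big).$$

The conditioning event has probability at least $2^{-m}$. The gap $\delta/2$ therefore survives in the limit, so the limits of $\widetilde P_k$ and $\widetilde P_l$ differ on $j$.

Thus the first limiting mixture satisfies (D), and its weights are at least $\pi_0$. Discard any zero weights from the second. Theorem 3.1(a) shows that $K'=K$ and that the limits agree up to relabelling. By the choice of the orthants, $\ell(\theta,\theta')\to0$ along the subsequence, a contradiction. ∎

### 4.5 Proofs of the statistical results

*Proof of Theorem 3.5.* The lower orthants in a fixed set of at most $m$ variables have VC dimension at most $m$. The supremum of $|\mathbb P_n-\bar P|$ over them thus has mean at most $C\sqrt{m/n}$, by symmetrization and the entropy bound for VC classes (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). By the bounded differences inequality, it exceeds its mean by $t$ with probability at most $e^{-2nt^2}$. A union bound over at most $D^m$ sets gives $\|\mathbb P_n-\bar P\|_m\le\epsilon_n$ with probability at least $1-e^{-\xi}$.

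On this event, $\theta$ is feasible. So $\widehat\theta$ has at most $K$ components, and $\|P_\theta-P_{\widehat\theta}\|_m\le2\lambda$. Theorem 3.4 gives the bound in (a). It also gives $\ell(\theta,\widehat\theta)<\gamma(\theta)/3$ under either recovery condition. For (b), take $\eta=\gamma/4$ and $\lambda_0=\epsilon/2$. In particular, $\widehat\theta$ has $K$ components.

Suppose that a block of $\widehat P_k$ meets a block $G$ of $P_k$ in a nonempty proper subset $A$. Then $\widehat P_{k,G}=\widehat P_{k,A}\otimes\widehat P_{k,G\setminus A}$. This implies $\gamma(\theta)\le3\|P_k-\widehat P_k\|_b$, which is false. So every block of $P_k$ lies inside a block of $\widehat P_k$. By construction, $\widehat\theta$ has at least as many blocks as $\theta$. The partitions are therefore equal. ∎

*Proof of Corollary 3.6.* Given the $Y_i$, the selected $X_i$ are independent, and their average law is within $Hh^\beta$ of $P_{\theta(y_0)}$. Theorem 3.5 thus applies conditionally. By Chernoff's bound, $n_h\ge cnh^L/2$ except with probability $e^{-cnh^L/8}$.

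For (a), choose $h_0\le1$ with $Hh_0^\beta\le\lambda_0/2$, and then take $C$ large. For (b), the claim follows from $\ell\le1$ if $h^{2\beta}>c/8$. Otherwise $nh^L=(\ln(eD)+\xi)h^{-2\beta}$. Then $cnh^L/8\ge\xi$, and $\lambda\le(H+C_0\sqrt{2m/c})h^\beta$ on the Chernoff event. ∎

*Proof of Proposition 3.8.* Take equal weights. In component $k$, let the first $12Kb$ variables be independent $\mathcal N(k,1)$. The Kolmogorov distance between two of these univariate laws exceeds $0.38$, so Lemma 2.1(a) gives (S$_{1/10}$).

The remaining variables are independent of the first ones and have the same law in every component. They are independent standard Gaussians, except for one pair with correlation $r$. There are at least $D$ choices of this pair. The bounds on $\gamma$ and $\ell$ follow from the formula in Remark 3.7.

The Kullback–Leibler divergence of each mixture from the one with $r=0$ is $-\frac12\ln(1-r^2)\le r^2$. By Fano's inequality, the error probability is at least $1-(nr^2+\ln2)/\ln D\ge1/2$. ∎

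## Appendix A. Lemma proofs

### A.1 Proof of Lemma 4.2

Write $B_a(j)$ for the block of $T_a$ containing $j$. A factor common to all the $T_a$ has a block disjoint from $G$. By the choice of $f$, every block that meets $G$ therefore has at most $|G|$ elements. In particular,

$$G\not\subset B_a(j)\qquad\text{for all }a\text{ and all }j\notin G.\tag{A.1}$$

**Step 1: Factors after restriction.** Let $i\in G$. Since $f$ is linear in $z_i$, the equation $f=0$ can be solved for one entry of $z_i$. This identifies $\mathbb E$ with the field of rational functions in the other entries of $z_G$. Under this identification, polynomials that do not involve $z_i$ are unchanged by restriction, and Gauss's lemma applies to them.

Let $a\in A$. Then $\bar T_a\ne0$, and the factors of $T_a$ with block inside $G$ become constants. For $j\notin G$, take $i\in G\setminus B_a(j)$, which exists by (A.1). We see that the image of $T_a[j]$ is irreducible, with block $B_a(j)\setminus G$. So $\bar T_a$ has width at most $b$.

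Let $V$ be the set of $j\notin G$ that belong to $\Delta(T_a:a\in A)$ but not to $\Delta(\bar T_a:a\in A)$. It suffices to prove $|G\cup V|\le w_b$. For $j\in V$ and $a,a'\in A$, we claim that

$$B_a(j)\setminus G=B_{a'}(j)\setminus G,\tag{A.2}$$

$$T_a[j]\not\sim T_{a'}[j]\ \Longrightarrow\ G\subset B_a(j)\cup B_{a'}(j),\tag{A.3}$$

$$B_a(j)\cap G\ne\emptyset.\tag{A.4}$$

The restricted factors at $j$ are proportional, which gives (A.2). If some $i\in G$ lies in neither block, Gauss's lemma shows that the original factors are proportional too. This gives (A.3). For (A.4), choose $a'$ with $T_{a'}[j]\not\sim T_a[j]$, and combine (A.3) with (A.1).

**Step 2: Two blocks cover $G\cup V$.** If $V=\emptyset$, then $|G|\le b\le w_b$. Otherwise fix $j\in V$ and $a,a'\in A$ with $T_a[j]\not\sim T_{a'}[j]$. If $V\subset B_a(j)$, then (A.4) gives $|G\cup V|\le2b-1\le w_b$.

It remains to treat the case where some $j'\in V$ lies outside $B_a(j)$. By (A.2), it also lies outside $B_{a'}(j)$. By (A.4) and (A.3),

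$$\emptyset\ne G\cap B_{a'}(j')\subset G\setminus B_{a'}(j)\subset B_a(j).$$

So $B_{a'}(j')$ meets $B_a(j)$, whereas $B_a(j')$ does not. Hence $T_a[j']\not\sim T_{a'}[j']$. Applying (A.3) at $j'$ and using the last display, we obtain

$$G\subset B_a(j)\cup B_a(j').$$

These two blocks are thus the only blocks of $T_a$ that meet $G$. By (A.4) they contain $V$ as well. Therefore $|G\cup V|\le2b$.

**Step 3: Parity.** Suppose that $|G\cup V|=2b$. Then both blocks have $b$ elements, and $|G|=b$ by maximality. Put $\alpha=|G\cap B_a(j)|$ and $\alpha'=|G\cap B_a(j')|$, so that $\alpha+\alpha'=b$.

By (A.2) and (A.3), $B_{a'}(j)$ contains the disjoint sets $B_a(j)\setminus G$ and $G\setminus B_a(j)$. Each has $b-\alpha$ elements, so $\alpha\ge b/2$. The same argument at $j'$ gives $\alpha'\ge b/2$. Thus $b=2\alpha$ is even, and $2b=w_b$. ∎

### A.2 Proof of Lemma 4.3

Add to the list of signed measures all nonzero measures of the form $P-P_G\otimes P_{G^c}$ or $P_G-Q_G$, with $P$ and $Q$ among the given laws. A nonzero signed measure on a product is nonzero on some measurable rectangle. In the real case, it is nonzero on some lower orthant. Likewise, linear independence of finitely many univariate measures is witnessed by finitely many sets, which can be half-lines in the real case.

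Take the partitions generated by these sets and by the sides of the chosen rectangles. Properties 1 and 3 follow.

If $T_P=g(z_G)h(z_{G^c})$, then setting either group of indeterminates to $1$ shows that $T_P=T_{P_G}T_{P_{G^c}}$. By our choice of partitions, this is equivalent to $P=P_G\otimes P_{G^c}$. The irreducible factors of $T_P$ are therefore the $T_{P_G}$, where $G$ runs over the blocks of $P$.

These factors equal $1$ when all indeterminates equal $1$. Two of them are thus proportional only if they are equal, and then the two blocks and their laws coincide. This proves property 2. ∎

### A.3 Proof of Lemma 2.1

(a) Let $G=\{j_1,\dots,j_u\}$, and let $\phi\in\mathcal C^D$ equal $1$ outside $G$. Then

$$P(\phi)=\prod_{i=1}^u r^P_{j_i}\big(\phi^{\{j_1,\dots,j_{i-1}\}}\big),$$

and all factors lie in $[0,1]$. Hence $|P(\phi)-Q(\phi)|\le\sum_{j\in G}\sigma_j(P,Q)$. The indicator of a half-line equals $2\phi_j-1$ for some $\phi_j\in\mathcal C$, and $1\in\mathcal C$. Expanding the product of these indicators gives the factor $3^{u}$.

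(b) If $j\notin\Delta(P,Q)$, then $r_j^P=r_j^Q$. Conversely, suppose that $\sigma_j(P,Q)=0$, and discretize into intervals by Lemma 4.3. Every strictly decreasing vector with entries in $(1/2,1)$ defines a step function in $\mathcal C$. The identity

$$T_P\cdot T_Q|_{z_j=\mathbf 1}=T_Q\cdot T_P|_{z_j=\mathbf 1}$$

therefore holds on an open set, and hence everywhere. The polynomial $T_P|_{z_j=\mathbf 1}$ is nonzero and does not involve $z_j$. So $T_P[j]$ divides $T_Q$, which means that $j\notin\Delta(P,Q)$. ∎

### A.4 Proof of Lemma 4.4

We may assume that all $s_i>0$.

**Step 1: Choosing the variables.** For $i=1,\dots,q$ in turn, choose $j_i$ with $\sigma_{j_i}(P,R_i)\ge s_i$ outside the set

$$\bigcup_{h<i}\big(B_P(j_h)\cup B_{R_h}(j_h)\cup B_{R_i}(j_h)\big).$$

This is possible because the set has at most $3b(i-1)$ elements. Put $J=\{j_1,\dots,j_q\}$, $G_i=B_P(j_i)$ and $H_i=B_{R_i}(j_i)$. By construction,

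$$G_i\cap J=H_i\cap J=\{j_i\}.\tag{A.5}$$

All test functions below equal $1$ outside $U=\bigcup_i(G_i\cup H_i)$, and $|U|\le2bq$.

**Step 2: One test for all the variables.** Define

$$\omega_i(\phi)=P_{G_i}(\phi^{\{j_i\}})\,R_{i,H_i}(\phi^{\{j_i\}})\,\big(r^P_{j_i}(\phi)-r_{j_i}^{R_i}(\phi)\big).$$

This is a polynomial of degree at most $2b$ in $\phi$. On $\mathcal C^D$, the product of its first two factors lies in $[4^{1-b},1]$. So there is $\phi^{(i)}\in\mathcal C^D$ with $|\omega_i(\phi^{(i)})|\ge4^{-b}s_i$. On the simplex $\mathcal S=\{t\in\mathbb R_+^q:\sum_it_i\le1\}$, put

$$\phi_t=\mathbf 1+\sum_it_i(\phi^{(i)}-\mathbf 1)\in\mathcal C^D.$$

We use the Remez inequality of Brudnyi and Ganzburg (1973). Let $\mathcal S\subset\mathbb R^q$ be a convex body, and let $E\subset\mathcal S$ have relative volume $\rho>0$. Then every polynomial $\omega$ of degree at most $d$ satisfies

$$\sup_{\mathcal S}|\omega|\le(4q/\rho)^d\sup_E|\omega|.$$

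Consequently, the set of $t$ with $|\omega_i(\phi_t)|<(5q^2)^{-2b}4^{-b}s_i$ has relative volume at most $4/(5q)$. These $q$ sets do not cover $\mathcal S$. Hence some $\phi=\phi_t$ satisfies

$$\big|r^P_{j_i}(\phi)-r^{R_i}_{j_i}(\phi)\big|\ge|\omega_i(\phi)|\ge(10q^2)^{-2b}s_i\qquad\text{for all }i\in[q].$$

**Step 3: Annihilation.** Put $\psi_{j_i}=\phi_{j_i}-r_{j_i}^{R_i}(\phi)$, and $\psi_j=\phi_j$ for $j\notin J$. By (A.5), the factor of $R_i(\psi)$ on the block $H_i$ vanishes. So $R_i(\psi)=0$ for every $i$. Again by (A.5),

$$|P(\psi)|=P(\phi^J)\prod_{i=1}^q\big|r^P_{j_i}(\phi)-r^{R_i}_{j_i}(\phi)\big|\ge2^{-2bq}(10q^2)^{-2bq}\prod_{i=1}^qs_i .$$

Each $\psi_j$ either belongs to $\mathcal C_0$ or is half the difference of two elements of $\mathcal C_0$. Therefore $|\mu(\psi)|\le\|\mu\|_{2bq}$ for every finite signed measure $\mu$. Taking $\mu=P-\sum_ic_iR_i$ proves the lemma. ∎
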